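# The Optimal Delay of Minimal-Batch-Order-Fairness in Synchronous Replicated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a replicated state machine hold a transaction in order to place it fairly? Each of $n$ replicas votes on the order of the transactions it receives, and the votes must be merged into one append-only log. Ramseyer and Goel gave a streaming version of Ranked Pairs that satisfies $(\gamma,\frac fn)$-minimal-batch-order-fairness for all thresholds $\frac12<\gamma\le1$ and all numbers $f$ of faulty replicas at once. If every transaction enters every vote within time $\Delta$, their algorithm outputs it within $(n+1)\Delta$.

We show that, in the same model, the best worst-case delay of a deterministic algorithm with this guarantee is exactly $\lceil (n+2)/4\rceil\Delta$, for every $n$. Our algorithm alternates between two tiebreaking rules, and the matching lower bound needs no faulty replica. We also find the optimal delay when $f$ is known and fairness is relaxed by an additive slack, except for parameters at which our delay is already $2\Delta$. Finally, the linear delay comes from one clause of the fairness definition. For the weaker definition without that clause, the optimal delay is $2\Delta$ for every $n\ge3$.

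## 1 Introduction

The replicas of a state machine must execute transactions in a common order. When a position in that order has financial value, one would like the order to reflect when transactions arrived. Replicas see different arrival orders, however, and their majority preferences can be cyclic. Kelkar et al. [6] therefore introduced batch-order-fairness, which lets the transactions of a cycle be treated as simultaneous.

Ramseyer and Goel [10] strengthened this requirement. Under their *minimal-batch-order-fairness*, the log may overrule a $\gamma$ fraction of the replicas only by following a chain of preferences that each have nearly as much support. Their main result is a streaming form of Ranked Pairs [11] that meets this requirement for every $\gamma$ and any number of faults. With network delay $\Delta$, it outputs each transaction within $(n+1)\Delta$ [10, Theorem 6.9]. They also obtain delay $(k+2)\Delta$ at an additive loss of $\frac1{2k}$ in the fairness parameter.

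These are the best bounds we know for this guarantee. They leave open whether the delay has to grow with the number of replicas. This paper determines the optimal delay.

### 1.1 Our Results

All algorithms are deterministic. All delays are worst-case delays under the network assumption of [10], that each transaction enters every vote within time $\Delta$ of being sent (Assumption 2.1).

**Theorem 1.1.** *For every $n$, there is a streaming algorithm with delay at most*
$$\left\lceil \frac{n+2}{4}\right\rceil\Delta$$
*that satisfies $(\gamma,\frac fn)$-minimal-batch-order-fairness simultaneously for every $\frac12<\gamma\le1$ and every number $f$ of faulty replicas. No streaming algorithm with this guarantee has smaller delay, even if the guarantee is required only when all replicas are honest.*

This is a case of a more general tradeoff. For integers $f,d\ge0$, call an algorithm *$(f,d)$-fair* if it satisfies $(\gamma,\frac fn+\frac d{2n})$-minimal-batch-order-fairness for every $\frac12<\gamma\le 1$ whenever at most $f$ replicas are faulty. The condition is vacuous if $2f+d\ge n$.

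**Theorem 1.2.** *Let $2f+d<n$, and put*
$$L=1+\left\lceil\frac{n-2\max(f,1)-d}{4(d+1)}\right\rceil .$$

1. *There is an $(f,d)$-fair streaming algorithm with delay at most $L\Delta$. The algorithm for $f=0$ is $(f',d)$-fair for every $f'$.*
2. *If $L\neq2$, or if $f=d=0$, then every $(f,d)$-fair streaming algorithm has delay at least $L\Delta$.*

In the remaining cases we show only that the optimum lies between $\Delta$ and $2\Delta$.

For $k\ge2$, taking $f=0$ and $d=\lfloor n/k\rfloor$ gives the relaxed guarantee of [10] with delay at most $\lceil (k+3)/4\rceil\Delta$, in place of $(k+2)\Delta$. Taking $d=0$ shows that advance knowledge of a fault bound such as $f\le n/3$ does not remove the linear delay.

The fairness definition requires the log itself to follow the chain that justifies a reversal. Call an ordering *weakly fair* if the chain merely has to exist (Definition 3.1).

**Theorem 1.3.** *There is a streaming algorithm with delay at most $2\Delta$ that is weakly $(\gamma,\frac fn)$-fair simultaneously for every $\frac12<\gamma\le1$ and every number $f$ of faulty replicas. This delay is optimal for every $n\ge3$.*

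Our algorithms take polynomial time per invocation and use neither a clock nor the value of $\Delta$. Without the delay bound they remain fair, and they output every transaction provided that it eventually enters every vote. The lower bounds hold even for algorithms that know $\Delta$ and see the time of every vote.

The analysis in [10] spends one network delay on each possible edge weight. Considering only majority weights saves a factor of two. The main algorithmic step is to save a second factor of two, by alternating two tiebreaking rules so that two consecutive weights are settled from the same information. For the lower bound, we build a chain of cycles in which each decision forces the next. Exchanging a few late votes then changes the first entry of the log.

## 2 Preliminaries and System Model

We use the model of [10]. Clients send a finite or countably infinite set of transactions to $n$ replicas. The order in which a replica receives them is its *preference*. Each replica also maintains a *vote*, an append-only list of distinct transactions that is finite at every time. The vote of an honest replica follows its preference, while a faulty replica may vote in any order.

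No transaction enters a vote before it is sent, and every transaction eventually enters every vote. As in [10], this is assumed of faulty replicas too. Appendix L of [10] describes how the other replicas can supply missing votes.

A *streaming algorithm* is invoked whenever the votes grow, and may append transactions that it has seen to its output. Like the live algorithm of [10], it may keep state between invocations. It is *asymptotically live* if it eventually outputs every transaction.

**Assumption 2.1** ([10, Assumption 6.6]). A transaction sent at time $t$ is in all $n$ votes before time $t+\Delta$.

The *delay* of an algorithm is the supremum of the time between sending a transaction and outputting it, over executions that satisfy this assumption. Local computation time is not counted.

A transaction is *complete* once it is in every vote. We number the transactions $z_1,z_2,\dots$ in order of completion, breaking ties by the vote of replica 1, and write $Z_k=\{z_1,\dots,z_k\}$. If $a$ precedes $b$ in every vote, then $a$ gets the smaller number.

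## 3 Fairness in Terms of Dissent

**Definition 3.1** ([10, Definition 3.5]). An ordering satisfies *$(\gamma,\delta)$-minimal-batch-order-fairness* if the following holds. Whenever at least $\gamma n$ replicas receive $x$ before $y$ but $y$ is output first, there is a sequence $y=x_1,\dots,x_s=x$ such that, for each $i<s$,

1. at least $(\gamma-2\delta)n$ replicas receive $x_i$ before $x_{i+1}$, and
2. $x_i$ is output before $x_{i+1}$.

We call the ordering *weakly $(\gamma,\delta)$-fair* if this holds with clause 2 deleted.

An *edge* is an ordered pair $(x,y)$ of distinct transactions, and $y$ is its *head*. Its *dissent* $\ell(x,y)$ is the number of votes that place $y$ before $x$. Its *true dissent* $\ell^*(x,y)$ is the number of preferences that do so. With at most $f$ faulty replicas, $|\ell-\ell^*|\le f$. A *forward path* is a path that satisfies clause 2.

For a given pair, Definition 3.1 is strongest at $\gamma n=n-\ell^*(x,y)$. This gives the following restatement.

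**Observation 3.2.** *An ordering satisfies $(\gamma,\frac fn+\frac d{2n})$-minimal-batch-order-fairness for all $\frac12<\gamma\le1$ if and only if, whenever $y$ is output before $x$ and $\ell^*(x,y)<n/2$, some forward path from $y$ to $x$ has true dissent at most $\ell^*(x,y)+2f+d$ on every edge.*

Through §6, fix $f$ and $d$ with $2f+d<n$, and set
$$p=\max(f,1),\qquad q=d+1,\qquad g_j=p+jq,\qquad m=L-1=\left\lceil\frac{n-2p-d}{4q}\right\rceil .$$
Then $m\ge0$, and $m=0$ is possible only if $f=0$. The definition of $m$ gives
$$g_{2m-2}+g_{2m-1}\;\le\; n\;\le\; 2g_{2m}+d. \tag{1}$$

## 4 Ranked Pairs with Alternating Tiebreaks

We first order a finite list of complete transactions. An edge has *class* 0 if its dissent is 0. Otherwise its class is the least $j\ge1$ for which its dissent is less than $g_j$. When $f=d=0$, the class equals the dissent. In general, classes play the role of the rounded weights of [10].

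An edge is *addable* to an acyclic graph if it is absent and adding it creates no cycle. The *ancestors* of a vertex set are the vertices that have a path to it, including its own members. Edges are compared lexicographically by the numbers of their endpoints.

> **Algorithm 1.** The input is $z_1,\dots,z_c$, with the votes restricted to these transactions.
>
> 1. Let $H$ be the graph of all class 0 edges on $Z_c$.
> 2. For each *pass* $j=1,\dots,2m$, and within it for each *step* $k=1,\dots,c$: while some class $j$ edge is addable and eligible, add the least such edge to $H$.
>    - If $j$ is odd, $(a,b)$ is *eligible* when $a,b\in Z_k$.
>    - If $j$ is even, $(a,b)$ is *eligible* when $b$ is an ancestor of $Z_k$ in the current graph $H$.
> 3. Let $A_k$ be the set of ancestors of $Z_k$ in $H$. List $A_1,\ A_2\setminus A_1,\ \dots,\ A_c\setminus A_{c-1}$, each in its lexicographically first topological order.

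Write $H_j$ for the graph after pass $j$, and $H_0$ for the initial graph. The graph $H_0$ is acyclic because it is consistent with any one vote, so every $H_j$ is acyclic. An edge that is not addable never becomes addable later.

No edge of $H_{2m}$ enters $A_k$ from outside. Hence the result is a topological order of $H_{2m}$, and its initial segment $A_k$ is determined by the subgraph induced on $A_k$.

**Lemma 4.1.** *Let $j\le 2m$. If an edge $(a,b)$ on $Z_c$ has class at most $j$, then $H_j$ contains either $(a,b)$ or a path from $b$ to $a$.*

*Proof.* Class 0 edges are present from the start. In the last step of a pass, every edge of that class is eligible, so none is addable afterwards. ∎

**Lemma 4.2.** *If Algorithm 1 places $y$ before $x$, then $\ell(x,y)\ge1$, and some forward path from $y$ to $x$ has dissent at most $\max(\ell(x,y),p)+d$ on every edge.*

*Proof.* The edge $(x,y)$ is not in $H_{2m}$, so its class $j$ is at least 1. Write $\ell=\ell(x,y)$. Then $\ell\ge1$ and $\max(\ell,p)\ge g_{j-1}$.

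If $j\le2m$, Lemma 4.1 gives a path from $y$ to $x$ in $H_j$. This path is forward, and its edges have dissent at most $g_j-1=g_{j-1}+d$.

If $j>2m$, then $\ell\ge g_{2m}$. (When $m=0$, this holds because $g_0=p=1$.) By (1), the single edge $(y,x)$ has dissent $n-\ell\le\ell+d$. ∎

**Theorem 4.3.** *Algorithm 1 is $(f,d)$-fair on its input. If $p=1$, it is $(f',d)$-fair for every $f'$.*

*Proof.* Suppose $y$ is placed before $x$. Since $\ell(x,y)\ge1$,
$$\max(\ell(x,y),p)=\max(\ell(x,y),f)\le \ell^*(x,y)+f .$$
Each edge of the path in Lemma 4.2 therefore has true dissent at most $\ell^*(x,y)+2f+d$, and Observation 3.2 applies. If $p=1$, the maximum equals $\ell(x,y)$, and the same calculation holds with any number $f'$ of faults. ∎

## 5 Streaming the Ordering

For a set $S$ of transactions, let $N(S)$ consist of $S$ and every transaction that precedes a member of $S$ in at least one vote. Let $\varphi(k)$ be the largest number of a transaction in the finite set $N(Z_k)$. The function $\varphi$ is nondecreasing, and $\varphi(k)\ge k$. We show that the $2m$ passes of Algorithm 1 look ahead by only $m$ applications of $\varphi$.

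### 5.1 Two Passes per Neighborhood

We start from the locality principle of [10, Lemma 5.6].

**Observation 5.1.** *In an acyclic graph on $Z_c$ that contains all class 0 edges, every ancestor of a set $S$ lies in $N(S)$.*

*Proof.* If $u\notin N(S)$ and $z\in S$, then $(z,u)$ has class 0. A path from $u$ to $z$ would close a cycle. ∎

Compare two runs of Algorithm 1, on $Z_c$ and on $Z_{c'}$, with graphs $H_j$ and $H'_j$. Two graphs *agree on* a set if they have the same edges with both ends in it. For $h\le\min(c,c')$, they *agree up to $h$* if $Z_h$ has the same set of ancestors in both and they agree on that set.

**Lemma 5.2.** *Let $j$ be odd. If $H_{j-1}$ and $H'_{j-1}$ agree up to $h$, then $H_j$ and $H'_j$ agree on $Z_h$.*

*Proof.* Let $A$ be the common set of ancestors of $Z_h$. Steps $1,\dots,h$ add only edges inside $Z_h$, and so do not change $A$. Whether an absent edge $(a,b)$ inside $Z_h$ is addable depends only on paths that end at $a$, and these lie in $A$. By induction on the additions, both runs add the same edges in these steps. After step $h$, no class $j$ edge inside $Z_h$ is addable, so no more are added. ∎

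The next lemma is the key step. An even pass reaches the same decisions in both runs, although a path that blocks an edge could apparently leave the region where the runs agree.

**Lemma 5.3.** *Let $j$ be even, and suppose that $W=N(Z_h)$ is contained in both $Z_c$ and $Z_{c'}$. If $H_{j-1}$ and $H'_{j-1}$ agree on $W$, then $H_j$ and $H'_j$ agree up to $h$.*

*Proof.* We show by induction that, in each of steps $1,\dots,h$, the runs add the same edges in the same order, all with both ends in $W$. Suppose this holds up to some moment in step $k\le h$, and let $G$ and $G'$ be the current graphs. They agree on $W$, so by Observation 5.1,
$$G\text{ and }G'\text{ have the same paths ending in }Z_h. \tag{2}$$

Let $e=(a,b)$ be a class $j$ edge that is eligible and addable in $G$. Choose $z\in Z_k$ that $b$ reaches in $G$. Both $a$ and $b$ are ancestors of $z$ in the acyclic graph $G+e$, so both lie in $W$. Thus $e$ is absent from $G'$, and by (2) it is eligible there.

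Suppose that $e$ is not addable in $G'$, so that $G'$ has a path from $b$ to $a$. This path leaves $W$, since otherwise it would be in $G$. Let $u$ be its last vertex outside $W$, and let $v$ be the next vertex. The part from $v$ to $a$ lies in $W$, and so is also in $G$.

By Observation 5.1, $u$ does not reach $z$ in $G'$. Hence $v$ does not reach $z$ in $G'$, nor, by (2), in $G$. In particular $v\ne z$.

The edge $(u,v)$ has an end outside $W$, so it was present before this pass and has class at most $j-1$. Since $u\notin W$, every vote places $z$ before $u$. A vote that places $v$ before $z$ therefore places $v$ before $u$, which gives
$$\ell(z,v)\le\ell(u,v).$$
So $(z,v)$ also has class at most $j-1$. As $v$ does not reach $z$ in $G$, Lemma 4.1 puts $(z,v)$ in $G$. But then $G+e$ contains the closed walk
$$z\to v\leadsto a\to b\leadsto z,$$
a contradiction.

Thus $e$ is eligible and addable in $G'$. The same argument applies with the runs exchanged. The runs therefore have the same set of eligible addable edges of class $j$, all inside $W$. Either both add the least one, or both end the step. This completes the induction.

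After step $h$, the graphs agree up to $h$ by (2). At that point no addable class $j$ edge has an ancestor of $Z_h$ as its head. The remaining steps change neither these ancestors nor the edges among them. ∎

**Corollary 5.4.** *If $\varphi^m(k)\le\min(c,c')$, then the two runs have the same set $A_k$ and order it in the same way.*

*Proof.* We show that $H_{2i}$ and $H'_{2i}$ agree up to $\varphi^{m-i}(k)$ for $0\le i\le m$. This holds for $i=0$ because class 0 edges go from smaller numbers to larger ones.

Assume it for some $i<m$, and put $h=\varphi^{m-i-1}(k)$. By Lemma 5.2, $H_{2i+1}$ and $H'_{2i+1}$ agree on $Z_{\varphi(h)}$, which contains $N(Z_h)$. By Lemma 5.3, $H_{2i+2}$ and $H'_{2i+2}$ agree up to $h$. The case $i=m$ proves the corollary. ∎

### 5.2 Liveness and Delay

> **Algorithm 2.** At each invocation, let $c$ be the number of complete transactions. If some $k\ge1$ has $\varphi^m(k)\le c$, take the largest such $k$. Run Algorithm 1 on $Z_c$, and extend the output to the initial segment $A_k$ of its result.

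The condition can be tested from the current votes. For $h\le c$, the set $N(Z_h)$ is already visible. If it contains an incomplete transaction then $\varphi(h)>c$, and otherwise $\varphi(h)$ is known. The test and Algorithm 1 both take time polynomial in $n$ and the number of transactions seen.

**Theorem 5.5.** *Algorithm 2 only appends to its output, is asymptotically live, and has the fairness guarantees of Theorem 4.3. Under Assumption 2.1, its delay is at most $(m+1)\Delta$.*

*Proof.* The chosen $k$ never decreases, so by Corollary 5.4 each output extends the previous one. The transaction $z_k$ is output by the time $z_{\varphi^m(k)}$ is complete, which gives asymptotic liveness.

At every time, the output is an initial segment of a result of Algorithm 1. A forward path between two of its members stays inside that segment, so Theorem 4.3 gives fairness.

Let $T_k$ be the time at which $z_k$ becomes complete. Each member of $N(Z_k)$ is in some vote by time $T_k$, and so has been sent by then. Assumption 2.1 gives $T_{\varphi(k)}\le T_k+\Delta$. Hence $z_k$ is output by time $T_k+m\Delta$, and it was sent no earlier than $T_k-\Delta$. ∎

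This proves Theorem 1.2(1). For $f=d=0$ we have $m+1=\lceil (n+2)/4\rceil$, which is the upper bound of Theorem 1.1.

## 6 A Matching Lower Bound

Fix an $(f,d)$-fair algorithm with finite delay, and a number $0<\theta<\Delta$. Until §6.4, assume $m\ge2$ and put $r=2m-1$. By (1),
$$g_{r-1}+g_r\le n. \tag{3}$$
We construct two executions that coincide before time $(m+1)\theta$ and force different first outputs.

### 6.1 Forced Decisions

**Lemma 6.1.** *Consider an execution with finitely many transactions and only honest replicas that satisfies Assumption 2.1. Let $A$ and $B$ be disjoint sets whose union is an initial segment of the output. Let $x\in A$, $y\in B$ and $0\le j<r$. Then $x$ is output before $y$ if either of the following holds.*

- *(a) We have $\ell(x,y)\le g_j$, and at least $g_{j+1}$ replicas place all of $A$ before all of $B$.*
- *(b) Some replica places all of $A$ before all of $B$, and there is a set $F$ of $p$ replicas with two properties. At most $g_j-p$ replicas outside $F$ place $y$ before $x$. For each $a\in A$ and $b\in B$, at least $g_{j+1}$ replicas outside $F$ place $a$ before $b$.*

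*Proof.* In case (a), set aside $g_{j+1}$ replicas that place $A$ before $B$. By (3), at least $p$ replicas remain, and they include every dissenter from $(x,y)$. Choose $F$ among them, with as many dissenters as possible. Then (b) holds.

Assume (b), and suppose that $y$ is output before $x$. Note that $\ell(x,y)\le g_j<n/2$ by (3). Every forward path from $y$ to $x$ stays in $A\cup B$, and so has an edge $(b,a)$ with $b\in B$ and $a\in A$.

If $f=0$, then $\ell(b,a)\ge g_{j+1}>\ell(x,y)+d$, contradicting Observation 3.2.

If $f\ge1$, then $|F|=f$. Keep all votes and their timing, but let the replicas of $F$ be faulty. Let each of them actually receive transactions just as some replica that places $A$ before $B$ does. The output is unchanged, while now
$$\ell^*(x,y)\le g_j-f,\qquad \ell^*(b,a)\ge g_{j+1}+f>\ell^*(x,y)+2f+d .$$
This again contradicts Observation 3.2. ∎

### 6.2 Two Executions

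**Segments.** Most transactions are named by integers. Set $\lambda_j=n-g_j-g_{j+1}$ for odd $j<r$, and $\lambda_j=0$ for the other $j\in\{1,\dots,r\}$. By (3), $\lambda_j\ge2q$ for odd $j<r$. Starting from $t_{r+1}=-g_r$, define for $j=r,\dots,1$
$$t_j=t_{j+1}+g_j+\lambda_j,\qquad S_j=\{t_j-\lambda_j,\dots,t_j\},\qquad D_j=S_j\cup\dots\cup S_r ,$$
and let $D_{r+1}=\emptyset$. The integer transactions are the members of $D_1$. The lowest segment is $S_r=\{0\}$, and a gap of length $g_j$ lies just below $S_j$. Direct substitution gives
$$t_j-t_{j+2}=\begin{cases} n & j\text{ odd},\ j\le r-2,\\ n-2q & j\text{ even},\ j\le r-3,\\ g_{r-1}+g_r\le n & j=r-1.\end{cases} \tag{4}$$
In particular, $t_1=(m-1)n$.

**Votes on the segments.** Replica $i$ has a *boundary* between $s-1$ and $s$ for every integer $s\equiv i \pmod n$. Its boundaries cut the transactions into blocks. It lists the blocks from lowest to highest, and lists each block in decreasing order. For $u<v$, a replica thus places $u$ before $v$ exactly when it has a boundary between them. Consequently
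$$\ell(v,u)=\min(v-u,\,n),\qquad \ell(u,v)=n-\ell(v,u). \tag{5}$$

For $1\le j\le r$, let $Q_j$ be the set of $g_j$ replicas that have a boundary between $t_{j+1}$ and $\min S_j$. Let $Q_0$ be the set of $\lambda_1$ replicas that have a boundary between $\min S_1$ and $t_1$. Since $t_1-t_3=n$ and $S_2=\{t_2\}$, the sets $Q_0,Q_1,Q_2$ partition the replicas.

By (4), no replica has two boundaries between $t_{j+2}$ and $t_j$. So for $1\le j<r$,
$$\text{each replica of }Q_{j+1}\text{ lists }D_{j+2}\text{ first, and orders }S_j\cup S_{j+1}\text{ decreasingly.} \tag{6}$$
Likewise, each replica of $Q_1$ lists $D_2$ first and then $S_1$ in decreasing order.

**The switch.** Add transactions $w_1,\dots,w_{4q}$, and assign each replica a number $h$.

- In $Q_2$, one replica gets each of the values $0,\dots,2q-1$, and the other $p$ replicas get $2q$.
- In $Q_0$, one replica gets each of the values $2q+1,\dots,4q$. This is possible because $\lambda_1\ge2q$.
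- All other replicas get $0$.

A replica inserts $w_{h+1},\dots,w_{4q}$, in that order, immediately before $t_1$. It puts $w_1,\dots,w_h$ at the very end of its list, and we call these entries its *late part*. Late parts are in increasing order of index in execution $\mathcal E_1$, and in decreasing order in execution $\mathcal E_2$. This is the only difference between the two executions, and all replicas are honest in both.

**Lemma 6.2.** *The executions can be timed so that both satisfy Assumption 2.1, transaction $0$ is sent at time $0$, and they coincide before time $(m+1)\theta$.*

*Proof.* Give transaction $0$ *layer* $0$, each integer transaction $u>0$ layer $1+\lfloor u/n\rfloor$, and each $w_i$ layer $m$. The transaction $t_1$ also has layer $m$, which is the largest layer.

Integers whose layers differ by at least two are at least $n$ apart, so every replica lists the lower one first. Any integer listed before $t_1$ is also listed before every $w_i$. Hence no transaction is ever listed after one whose layer is higher by two or more.

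Send the transactions of layer $k$ at time $k\theta$. A replica receives its late part at time $(m+1)\theta$. It receives any other transaction at time $k\theta$, where $k$ is the largest layer in its list up to and including that transaction. Simultaneous arrivals are taken in list order, and replicas vote on arrival.

These times are nondecreasing along each list, and each transaction arrives either $0$ or $\theta$ after it is sent. Only the late parts differ between the executions. ∎

### 6.3 Propagating the Switch

**Lemma 6.3.** *In $\mathcal E_1$, the set $D_2$ is an initial segment of the output.*

*Proof.* Let $C$ be the list $w_1,\dots,w_{4q},t_1,t_1-1,\dots,\min S_1$. Each of the $g_1$ replicas of $Q_1$ lists $D_2$ and then $C$.

The edge from $w_i$ to the next entry of $C$ is opposed only by the replicas with $h=i$, so its dissent is at most $p=g_0$. The other edges between consecutive entries have dissent $1$. For each consecutive pair, apply Lemma 6.1(a) with $j=0$, taking $B$ to be the suffix of $C$ that starts at the second entry and $A$ to be all other transactions. It follows that $C$ is output in order.

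Let $u\in D_2$. Every replica of $Q_0\cup Q_1$ places $u$ before $t_1$, and hence before $w_1$. All but one replica of $Q_2$ have $w_1$ in their late part. Thus $\ell(u,w_1)\le1\le g_0$. Lemma 6.1(a), with $j=0$, $A=D_2$ and $B=C$, shows that $u$ is output before $w_1$, and so before all of $C$. ∎

**Lemma 6.4.** *In $\mathcal E_2$, the set $D_3$ is an initial segment of the output.*

*Proof.* Let $Y=\{w_1,\dots,w_{2q}\}$, and let $v>u$ be consecutive members of $S_1\cup S_2$. Put
$$B=Y\cup\{s\in S_1\cup S_2: s\le u\},$$
and let $A$ contain all other transactions. We verify condition (b) of Lemma 6.1 for $(x,y)=(v,u)$, with $j=1$ and any set $F\subseteq Q_1$ of size $p$.

- The edge $(v,u)$ either has one dissenter or has exactly $Q_1$ as its dissenters. At most $q=g_1-p$ of them lie outside $F$.
- With $Y$ deleted, each vote in $Q_2$ lists $D_3$, then $w_{2q+1},\dots,w_{4q}$, then $S_1\cup S_2$ in decreasing order. These $g_2$ replicas place $A$ before $B\setminus Y$.
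- The $p+2q=g_2$ replicas with $h\ge2q$ list $Y$ last, because late parts are decreasing. They place $A$ before $Y$.

The replicas in the last two items lie outside $Q_1$, and a replica with $h=2q$ places $A$ before all of $B$. So (b) holds, and $S_1\cup S_2$ is output in decreasing order, starting with $t_1$.

Now let $x\in D_3$. By (4) and (5), $x$ precedes $t_1$ in every vote, and hence precedes every $w_i$. The $g_2$ replicas of $Q_2$ place $D_3$ before all other transactions. Apply Lemma 6.1(a) with $j=1$, $A=D_3$ and $B$ its complement. It shows that $x$ is output before $t_1$ and every $w_i$, and therefore before every transaction outside $D_3$. ∎

The executions thus start at indices of different parity. The next lemma preserves that parity down to the last segment.

**Lemma 6.5.** *In either execution, suppose that $D_j$ is an initial segment of the output, where $2\le j<r$. Then $S_j\cup S_{j+1}$ is output in decreasing order, and $D_{j+2}$ is an initial segment of the output.*

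*Proof.* Let $v>u$ be consecutive members of $S_j\cup S_{j+1}$, so that $\ell(v,u)\le g_j$ by (5). Put $B=\{s\in S_j\cup S_{j+1}:s\le u\}$ and $A=D_j\setminus B$. By (6), the $g_{j+1}$ replicas of $Q_{j+1}$ place $A$ before $B$. By Lemma 6.1(a), $v$ is output before $u$. This proves the first claim.

The second claim is trivial if $j=r-1$. Otherwise, for $x\in D_{j+2}$, equations (4) and (5) give $\ell(x,t_j)\le2q\le g_j$. Apply Lemma 6.1(a) with $A=D_{j+2}$ and $B=S_j\cup S_{j+1}$, again using $Q_{j+1}$. It shows that $x$ is output before $t_j$, which is the first member of $B$ to be output. ∎

**Theorem 6.6.** *If $m\ge2$, every $(f,d)$-fair streaming algorithm has delay at least $(m+1)\Delta$.*

*Proof.* In $\mathcal E_1$, Lemmas 6.3 and 6.5 show that $D_2,D_4,\dots,D_{r-1}$ are initial segments of the output. One more application of Lemma 6.5 shows that $D_{r-1}=\{0,t_{r-1}\}$ is output in decreasing order. The first output is $t_{r-1}\neq0$.

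In $\mathcal E_2$, Lemmas 6.4 and 6.5 show that $D_3,D_5,\dots,D_r=\{0\}$ are initial segments. The first output is $0$.

By Lemma 6.2, the algorithm can therefore output nothing before time $(m+1)\theta$. Transaction $0$ was sent at time $0$, and $\theta<\Delta$ was arbitrary. ∎

### 6.4 Small Delays

Every algorithm has delay at least $\Delta$, since a transaction may reach no replica until $\theta$ after it is sent. This covers $L=1$. If $f=d=0$ and $L=2$, then $n\ge3$ and the next lemma applies.

**Lemma 6.7.** *Let $n\ge3$. If an algorithm is weakly $(\gamma,0)$-fair for all $\frac12<\gamma\le1$ whenever all replicas are honest, then its delay is at least $2\Delta$.*

*Proof.* Send $x$ at time $0$, and send $u,v,w$ at time $\theta$. Use the following votes. Entries after a semicolon arrive at time $2\theta$, and all others arrive at time $\theta$.

| Number of replicas | Vote |
|---|---|
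| $\lfloor (n-1)/2\rfloor$ | $u,v,w,x$ |
| $\lfloor (n-1)/2\rfloor$ | $v,u,w,x$ |
| $1$ | $x;\ u,v,w$ |
| $1$ if $n$ is even, otherwise $0$ | $w,x;\ u,v$ |

Each consecutive pair of the order $u,v,w,x$ has a strict majority, and no strict majority opposes any pair of this order. Reversing a consecutive pair would require a backward path of strict majorities, which does not exist. The output must be $u,v,w,x$.

Exchanging $u$ and $v$ after the semicolons forces the output $v,u,w,x$ instead. So nothing is output before time $2\theta$, for every $\theta<\Delta$. ∎

This completes the proofs of Theorems 1.1 and 1.2.

## 7 Trading Forward Paths for Constant Delay

The linear lower bound uses clause 2 of Definition 3.1 to confine paths to an initial segment of the output. Without that clause, an algorithm can commit to a prefix of a Ranked Pairs ordering and recompute the rest later.

> **Algorithm 3.** Perform the following round for $k=1,2,\dots$. Wait until all of $N(Z_k)$ is complete. If $z_k$ has not been output, let $U$ be the set of members of $N(\{z_k\})$ not yet output. Order $U$ by Algorithm 1 with $f=d=0$, and append the initial segment that ends with $z_k$.

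**Lemma 7.1.** *If Algorithm 3 outputs $y$ before $x$, then some path from $y$ to $x$ has dissent at most $\ell(x,y)$ on every edge.*

*Proof.* Suppose that $y$ is output in round $k$. If $x\in U$, then $y$ precedes $x$ in the ordering of $U$, and Lemma 4.2 gives the path.

Otherwise $x\notin N(\{z_k\})$, because $x$ was not output in an earlier round. So $\ell(z_k,x)=0$. If $y=z_k$, this edge is the required path.

If $y\neq z_k$, every vote that places $y$ before $z_k$ also places $y$ before $x$. Hence $\ell(z_k,y)\le\ell(x,y)$. Since $y$ precedes $z_k$ in the ordering of $U$, Lemma 4.2 gives a path from $y$ to $z_k$ with dissent at most $\ell(z_k,y)$ on every edge. Append the edge $(z_k,x)$ to it. ∎

*Proof of Theorem 1.3.* With $f$ faulty replicas, each edge of the path in Lemma 7.1 has true dissent at most $\ell^*(x,y)+2f$. This gives weak $(\gamma,\frac fn)$-fairness for every $\gamma$.

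Rounds $1,\dots,k$ are finished by time $T_{\varphi(k)}$, so the algorithm is asymptotically live. Under Assumption 2.1, $T_{\varphi(k)}\le T_k+\Delta$, which is at most $2\Delta$ after $z_k$ is sent. Lemma 6.7 gives the matching lower bound. ∎

## 8 Related Work

### 8.1 Order-Fairness

The closest work is that of Ramseyer and Goel [10]. The model, the fairness definition, the streaming use of Ranked Pairs and the rounding of weights are theirs. So is the insight that tiebreaking governs liveness. Their rule defers undecidable edges, whereas ours alternates two eligibility conditions. The reversed blocks of §6.2 extend the two-replica example of their Appendix I, which defeats one particular tiebreaking rule. Our treatment of faults in Lemma 6.1 follows the indistinguishability argument of their Lemma 3.4.

Kelkar et al. [6] observed that chained Condorcet cycles can obstruct liveness. Themis [5] and the protocol of Cachin et al. [2] work with a fixed fairness threshold. Kiayias et al. [7] study the tension between fairness and liveness for a different objective, the distance between unfairly ordered transactions. Vafadar and Khabbazian [12] propose Ranked Pairs for ordering within a batch.

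Recent systems such as Herring [9] and FlashOrder [3] improve the performance of batch-order-fairness at a chosen $\gamma$, which is a weaker guarantee than Definition 3.1 for all $\gamma$. Li and Pournaras [8] survey the area.

### 8.2 Social Choice

Ranked Pairs is due to Tideman [11]. For honest replicas and $\delta=0$, Definition 3.1 for all $\gamma$ is the *stack* condition of Zavist and Tideman [13], which characterizes the Ranked Pairs orderings obtainable under some tiebreaking (see also [1]). In the same setting, weak fairness says that the output extends the Split Cycle relation of Holliday and Pacuit [4]. Theorems 1.1 and 1.3 thus separate these two rules by their streaming delay. Our proofs use neither characterization.

## 9 Conclusion

Under a network delay bound $\Delta$, minimal-batch-order-fairness for all thresholds and all fault counts has optimal deterministic worst-case delay $\lceil (n+2)/4\rceil\Delta$. A slack of $d$ votes divides the leading term by $d+1$. Dropping the requirement that justifying paths follow the log reduces the delay to at most $2\Delta$.

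The cases of Theorem 1.2 with $L=2$ and $(f,d)\ne(0,0)$ remain open. Our lower bound also relies on carefully arranged arrival orders, and it would be useful to know how small the delay can be when network delays are random.
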